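# On Operators That Are Monotone up to a Gradient and Their Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We determine which vector fields on $\mathbb R^d$ become monotone when a suitable gradient is added. The answer is a quadratic integrability condition on the curl; in the plane it says that the curl is locally square integrable. For periodic fields we find the least attainable constant of relaxed monotonicity, exactly for $d=2$ and up to factors depending on $d$ otherwise. We also show that every everywhere defined maximal relaxed monotone operator on a real Hilbert space $H$ is the sum of a convex subdifferential and a continuous single-valued map if and only if $\dim H\le2$.

## 1. INTRODUCTION

Most solvability theorems for variational inequalities rest on monotonicity, and relaxed hypotheses allow monotonicity to be restored by a simple correction. Verma [12] works with multivalued operators that become monotone after the gradient of $c\|x\|^2/2$ is added. He also imposes a Lipschitz condition on all pairs of values, which makes the operators single-valued. This leaves two questions. Which operators become monotone if an arbitrary potential may replace the quadratic one? And, without the Lipschitz condition, do multivalued relaxed operators describe anything beyond mixed variational inequalities, which involve a continuous map and a convex function?

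Both questions concern monotone operators modulo gradients. Asplund [2] splits off a subdifferential and leaves an acyclic remainder, but these remainders are poorly understood; see [4, 7, 11]. Zajíček [14] and Veselý [13] studied the sets on which a monotone operator is multivalued. Alberti and Ambrosio [1] estimated the derivative of a given monotone operator and its minors. In the converse direction, Bourgain and Brezis [5] showed that a square integrable function in the plane is locally the curl of a continuous field, with no monotonicity requirement.

Here we characterize the curls of monotone operators defined on all of $\mathbb R^d$. This answers the first question in every finite dimension (Theorems 3.1 and 3.2). The main point is the construction of a monotone operator with prescribed curl. In the plane it can be taken continuous, so planar multivalued problems reduce to mixed ones. From dimension three on, this reduction can fail (Theorem 3.3).

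Lemma 3.3 uses the vanishing discount method of periodic homogenization [8] and a translation argument as in [3]. The idea of obtaining positivity by comparing integrals of determinants comes from complex geometry; see [9]. The smooth periodic planar case, Lemma 3.5(b), corresponds to Buchdahl's positivity criterion [6] on a complex torus.

## 2. PRELIMINARIES

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. Given $f\colon H\to H$ and $S,T\colon H\to2^H$, the generalized variational inequality (GVI) of [12] asks for $x\in H$, $w\in S(x)$, and $z\in T(x)$ with $f(x)\in K$ and

$$\langle f(x)-(w-z),v-f(x)\rangle\ge0\qquad\text{for all }v\in K.\tag{1}$$

DEFINITION 2.1. An operator $T$ is *relaxed monotone* with constant $c\ge0$ if $T+cI$ is monotone. An operator $S$ is *relaxed Lipschitz* with constant $k\ge0$ if $-S-kI$ is monotone. A monotone operator is *full* if it is maximal monotone and has domain $H$. We call $T$, respectively $S$, full if $T+cI$, respectively $-S-kI$, is full.

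Except in Theorem 3.3, $H=\mathbb R^d$ with $d\ge2$. A *field* is an $\mathbb R^d$-valued distribution. A subscript $\eta$ denotes convolution with a standard mollifier of radius $\eta$. For a Hermitian matrix $X$ of distributions, $X\ge0$ means that $\langle X\zeta,\zeta\rangle\ge0$ for every $\zeta\in\mathbb C^d$. We put $Q_r=(-r,r)^d$. *Periodic* means $\ell\mathbb Z^d$-periodic for a fixed $\ell>0$, and $\operatorname{av}$ is the average over a period cell.

DEFINITION 2.2. For a field $F$, let

$$EF=\tfrac12(DF+DF^{\mathsf T}),\qquad \operatorname{rot}F=\tfrac12(DF-DF^{\mathsf T}).$$

We call $\operatorname{rot}F$ the *rotation* of $F$. For $d=2,3$ it is identified with $\omega=\frac12\operatorname{curl}F$.

We use the following standard facts; for the first two see [1] and [10, Chap. 12].

* A full monotone operator is locally bounded, is single-valued almost everywhere, and is determined by the field it defines. A field $N$ arises in this way iff $EN\ge0$. If $N$ is continuous, the operator is $N$ itself.
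* Sums of full monotone operators are full. A full monotone operator with zero rotation is $\partial g$ for a finite convex function $g$.
* For a periodic Lipschitz field $V$ and $\lambda\in\mathbb R$,
$$\operatorname{av}\det(\lambda I+DV)=\lambda^d.\tag{2}$$
* For a smooth monotone map $\Psi$ on a bounded open convex set $Q$,
$$\int_Q\det D\Psi\le C_d\sup_Q|\Psi|^d.\tag{3}$$
To see this, change variables by the injective map $\Psi+\delta I$ and let $\delta\downarrow0$.

DEFINITION 2.3. For a real matrix $L$ and a real symmetric $X\ge0$, let $q(L,X)$ be the coefficient of $s^2$ in $\det(X+sL)$. In an orthonormal basis in which $X=\operatorname{diag}(\xi_1,\dots,\xi_d)$,

$$q(L,X)=\sum_{j<k}(L_{jj}L_{kk}-L_{jk}L_{kj})\prod_{m\ne j,k}\xi_m.\tag{4}$$

For a skew matrix field $\Omega\in L^2_{\rm loc}$, put

$$[\Omega]_r^2=\sup\Big\{\int_{Q_r}q(\Omega,D^2g):\ g\in C^\infty(\mathbb R^d)\text{ convex},\ |\nabla g|\le1\Big\}.$$

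If $\Omega$ is periodic, put

$$[\Omega]_{\rm per}^2=\sup\big\{\operatorname{av}q(\Omega,I+D^2\psi):\ \psi\text{ smooth and periodic},\ I+D^2\psi\ge0\big\}.$$

Both quantities are $\infty$ if $\Omega\notin L^2_{\rm loc}$.

For $d=2$ we have $q(\Omega,X)=\omega^2$, so these are $L^2$ norms. For $d=3$ we have $q(\Omega,X)=\langle X\omega,\omega\rangle$.

By (4), $q(\cdot,X)$ is a nonnegative quadratic form on skew matrices. Both quantities therefore satisfy the triangle inequality, and translating the test functions gives

$$[\Omega_\eta]_r\le[\Omega]_{r+\eta},\qquad[\Omega_\eta]_{\rm per}\le[\Omega]_{\rm per}.\tag{5}$$

By mollification and Fatou's lemma, we may also admit $\psi\in C^{1,1}$. Likewise, it is enough that $g$ satisfy its conditions on $Q_r$, since it then has a convex $1$-Lipschitz extension to $\mathbb R^d$.

## 3. MONOTONICITY UP TO A GRADIENT

We begin with six lemmas, which treat smooth fields. The main results follow them.

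LEMMA 3.1. *Let $X,Y\ge0$ be real symmetric matrices and let $\Omega$ be real and skew.*

(a) *$\det(X+\Omega)\ge\det X+q(\Omega,X)$, and both $\det(X+\Omega)$ and $q(\Omega,X)$ are nondecreasing in $X$.*

(b) *$q(Y+\Omega,X)\ge q(\Omega,X)$.*

(c) *If $Y+i\Omega\ge0$, then $\det(X+\Omega)\le\det(X+Y)$.*

(d) *If $Y+i\Omega\ge0$ is singular, then $\det Y\le q(\Omega,Y)$.*

(e) *If $X$ is singular and $s\ge1$, then $s\det(X+Y)\le\det(X+sY)$.*

*Proof.* For diagonal $X$,

$$\det(X+\Omega)=\sum_{J\subset\{1,\dots,d\}}\det\Omega_J\prod_{m\notin J}\xi_m,\tag{6}$$

and the principal minors $\det\Omega_J$ of a skew matrix are nonnegative. This gives the inequality in (a). Along $X+t\,v\otimes v$, both functions in (a) are affine in $t$ and nonnegative for all $t\ge0$. Hence they are nondecreasing. Part (b) follows from (4) and $Y_{jj}Y_{kk}\ge Y_{jk}^2$.

In (c) and (e) we may assume $Y>0$ by continuity, and (d) is trivial for singular $Y$. After a real congruence, $Y=I$ and $X$ is diagonal. Then (e) is immediate. In (c) we have $\|\Omega\|\le1$, so every minor in (6) is at most $1$. In (d) we have $\|\Omega\|=1$. Since the nonzero singular values of $\Omega$ occur in pairs, $q(\Omega,I)=\sum_{j<k}\Omega_{jk}^2\ge1$. ∎

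LEMMA 3.2. *If $A$ is a smooth periodic field with $EA\ge-cI$, then $|A(y)-A(x)|\le5\sqrt d\,\ell c$ for all $x,y$.*

*Proof.* Let $v=A(y)-A(x)\ne0$ and $\rho=\sqrt d\,\ell$. Translate $y$ by a period so that $h=y-x$ lies within $\rho/2$ of $-\rho v/|v|$. Then $|h|\le3\rho/2$ and $-c|h|^2\le\langle v,h\rangle\le-\rho|v|/2$. ∎

LEMMA 3.3. *Let $B$ be a smooth periodic Hermitian matrix field and let $\delta>0$. There are $\lambda\in\mathbb R$, a real periodic $\varphi\in C^{1,1}$, and a periodic function $\theta$ with $0\le\theta\le\delta$, such that*

$$(\lambda-\theta)I+D^2\varphi-B$$

*is nonnegative and singular almost everywhere.*

*Proof.* Let $b=\sup\|B\|$. For $\varepsilon>0$, consider the distributional inequality

$$D^2u\ge B+\varepsilon uI.\tag{7}$$

If continuous real functions $u,v$ satisfy (7) on an open set, so does $\max(u,v)$. Indeed, put

$$R=\sqrt{(u_\eta-v_\eta)^2+\eta^2},\qquad m=\frac{u_\eta+v_\eta+R}2,\qquad\alpha=\frac12+\frac{u_\eta-v_\eta}{2R}.$$

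Then $0\le\alpha\le1$ and

$$D^2m\ge\alpha D^2u_\eta+(1-\alpha)D^2v_\eta\ge B_\eta+\varepsilon\big(\alpha u_\eta+(1-\alpha)v_\eta\big)I.$$

Both $m$ and $\alpha u_\eta+(1-\alpha)v_\eta$ tend locally uniformly to $\max(u,v)$, which proves the claim.

Let $\mathcal S$ be the set of continuous periodic solutions of (7) with $u\ge-b/\varepsilon$. It contains the constant $-b/\varepsilon$. Its members satisfy $D^2u\ge-2bI$. By Lemma 3.2 applied to $\nabla u_\eta$, they have a common Lipschitz constant independent of $\varepsilon$. Averaging (7) gives $\varepsilon\operatorname{av}u\le b$. Thus $\mathcal S$ is compact in the uniform norm.

Choose $\varphi\in\mathcal S$ with the largest average. Every continuous periodic solution $u$ of (7) satisfies $u\le\varphi$, because $\max(u,\varphi)\in\mathcal S$.

Take $C$ with $\|\frac12(B(x+h)+B(x-h))-B(x)\|\le C|h|^2$ for all $x,h$. The function

$$\tfrac12\big(\varphi(\cdot+h)+\varphi(\cdot-h)\big)-C|h|^2/\varepsilon$$

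satisfies (7), so it is at most $\varphi$. Hence $-2bI\le D^2\varphi\le(2C/\varepsilon)I$. Consequently $\varphi\in C^{1,1}$, and $\varphi$ satisfies (7) almost everywhere.

Suppose that $\nabla\varphi$ is differentiable at $x_0$ and that

$$D^2\varphi(x_0)-B(x_0)-\varepsilon\varphi(x_0)I\ge3\kappa I$$

for some $\kappa>0$. Let $P$ be the second-order Taylor polynomial of $\varphi$ at $x_0$, and let $p=P-\kappa|x-x_0|^2+\kappa\rho^2/2$. For small $\rho$, the function $p$ satisfies (7) in the ball $|x-x_0|<\rho$, and $p<\varphi$ near its boundary. Replace $\varphi$ by $\max(\varphi,p)$ in this ball, and repeat the change periodically. The result is a periodic solution of (7) that exceeds $\varphi$ at $x_0$, a contradiction.

Thus $D^2\varphi-B-\varepsilon\varphi I$ is nonnegative and singular almost everywhere. Put $\lambda=\max(-\varepsilon\varphi)$ and $\theta=\lambda+\varepsilon\varphi$. The oscillation of $\varphi$ is bounded independently of $\varepsilon$, so $0\le\theta\le\delta$ for small $\varepsilon$. ∎

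LEMMA 3.4. *Let $\Omega$ be any smooth periodic skew matrix field, and let $\gamma>[\Omega]_{\rm per}$. There is a smooth periodic $\psi$ with*

$$\gamma I+D^2\psi+i\Omega\ge0.\tag{8}$$

*Proof.* Fix $\gamma'$ with $[\Omega]_{\rm per}<\gamma'<\gamma$. Apply Lemma 3.3 to $B=-i\Omega$, and put $X=\lambda I+D^2\varphi$ and $Y=X-\theta I$. Taking real parts gives $0\le Y\le X\le Y+\delta I$. By Lemma 3.1(d) and (a),

$$\det Y\le q(\Omega,Y)\le q(\Omega,X).$$

The function $Z\mapsto\det(Z+\delta I)-\det Z$ is nondecreasing on nonnegative matrices, being a positive combination of elementary symmetric functions of the eigenvalues. Therefore

$$\det X\le\det(Y+\delta I)\le q(\Omega,X)+\det(X+\delta I)-\det X.$$

Suppose that $\lambda\ge\gamma'$. Averaging and using (2), we obtain

$$\lambda^d\le\lambda^{d-2}[\Omega]_{\rm per}^2+(\lambda+\delta)^d-\lambda^d.$$

Hence $2\le([\Omega]_{\rm per}/\gamma')^2+(1+\delta/\gamma')^d$, which is false for small $\delta$. For such $\delta$ we have $\lambda<\gamma'$, and so $\gam' I$ may replace $(\lambda-\theta)I$; that is, $\gamma'I+D^2\varphi+i\Omega\ge0$. Take $\psi=\varphi_\eta$, with $\eta$ so small that $\|\Omega_\eta-\Omega\|\le\gamma-\gamma'$. ∎

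LEMMA 3.5. *Let $F$ be a smooth periodic field and let $\Omega=\operatorname{rot}F$. Assume that either*

(a) *inequality (8) holds for a smooth periodic $\psi$, and $c>ed\gamma$, where $e=\exp1$; or*

(b) *$d=2$ and $c>(\operatorname{av}\omega^2)^{1/2}$.*

*Then $E(F+\nabla\varphi)\ge-cI$ for some smooth periodic $\varphi$.*

*Proof.* Apply Lemma 3.3 to $B=-EF$, and put $N(x)=\lambda x+F(x)+\nabla\varphi(x)$. Then

$$DN=X+\theta I+\Omega,$$

where $X\ge0$ is singular almost everywhere. Thus $E(F+\nabla\varphi)\ge-\lambda I$, and averaging shows that $\lambda\ge0$. It suffices to prove that $\lambda<c$ for small $\delta$, since $\varphi$ can then be mollified as before.

In case (a), let $Y=(\gamma+\delta)I+D^2\psi$. Parts (a), (c), (e), and again (a) of Lemma 3.1 give

$$\det DN\le\det(X+\delta I+\Omega)\le\det(X+Y)\le e^{-1}\det(X+eY)\le e^{-1}\det(DN+eY).$$

Formula (2) applies to both ends of this chain, and yields $e\lambda^d\le(\lambda+e(\gamma+\delta))^d$. Since $e^{1/d}-1\ge1/d$, it follows that $\lambda\le ed(\gamma+\delta)$.

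In case (b),

$$\det DN=\theta\operatorname{tr}X+\theta^2+\omega^2\le\delta\operatorname{tr}DN+\omega^2.$$

Averaging gives $\lambda^2\le2\delta\lambda+\operatorname{av}\omega^2$. In both cases $\lambda<c$ for small $\delta$. ∎

LEMMA 3.6. *For each $r>0$ there is a constant $C=C(r,d)$ with the following property. If $F$ is a smooth field and $\mu>[\operatorname{rot}F]_{4r}$, there is a smooth field $A$ on $\mathbb R^d$ such that*

$$|A|\le C\mu,\qquad EA\ge-C\mu I,\qquad\operatorname{rot}A=\operatorname{rot}F\ \text{ on }Q_r.$$

*Proof.* All constants below depend only on $r$ and $d$. Let $\ell=8r$ and $\Omega=\operatorname{rot}F$. Take $\chi\in C_c^\infty(Q_{4r})$ with $0\le\chi\le1$ and $\chi=1$ on $\overline Q_{2r}$. Let $V$ be the periodic extension of $\chi\Omega$.

If $\psi$ is smooth and periodic with $I+D^2\psi\ge0$, Lemma 3.2 bounds $|x+\nabla\psi|$ on $Q_{4r}$ by a constant. Hence $[V]_{\rm per}\le C_1[\Omega]_{4r}$. Lemmas 3.4 and 3.2 now provide a smooth convex function $g$ with

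$$D^2g+i\Omega\ge0,\qquad|\nabla g|\le C_2\mu\qquad\text{on }\overline Q_{2r}.$$

Fix a smooth $\ell$-periodic function $\tau\colon\mathbb R\to[-2r,2r]$ with $\tau(s)=s$ for $|s|\le r$. Put

$$\Phi(x)=(\tau(x_1),\dots,\tau(x_d)),\qquad\widetilde F=D\Phi\,(F\circ\Phi).$$

Then $\widetilde F$ is periodic and equals $F$ on $Q_r$. Since $D\Phi$ is diagonal,

$$\operatorname{rot}\widetilde F=D\Phi\,(\Omega\circ\Phi)\,D\Phi,$$

$$D^2(g\circ\Phi)=D\Phi\,(D^2g\circ\Phi)\,D\Phi+\operatorname{diag}\big(\tau''(x_j)\,\partial_jg\circ\Phi\big).$$

Consequently $C_3\mu I+D^2(g\circ\Phi)+i\operatorname{rot}\widetilde F\ge0$. Apply Lemma 3.5(a) to $\widetilde F$ with $c=3dC_3\mu$, and put $A=\widetilde F+\nabla\varphi-\operatorname{av}\widetilde F$. The bound on $|A|$ follows from Lemma 3.2. ∎

THEOREM 3.1. *Let $F$ be a field on $\mathbb R^d$ and let $\Omega=\operatorname{rot}F$. The following are equivalent.*

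(i) *There is a distribution $\varphi$ such that $F+\nabla\varphi$ is the field of a full monotone operator.*

(ii) *$\Omega\in L^2_{\rm loc}$ and $[\Omega]_r<\infty$ for every $r$.*

*If in addition $[\Omega-\Omega_\eta]_r\to0$ as $\eta\to0$ for every $r$, then the operator in* (i) *can be chosen single-valued and continuous.*

When $F$ is locally bounded, $\varphi$ is necessarily locally Lipschitz. By the Poincaré lemma for distributions, the theorem also says that the rotations of full monotone operators are exactly the closed 2-forms satisfying (ii).

THEOREM 3.2. *Let $F$ be a periodic field on $\mathbb R^d$. Let $c(F)$ be the infimum of all $c\ge0$ such that $E(F+\nabla\varphi)\ge-cI$ for some periodic distribution $\varphi$, with $\inf\emptyset=\infty$. Then*

$$\binom d2^{-1/2}[\operatorname{rot}F]_{\rm per}\le c(F)\le ed\,[\operatorname{rot}F]_{\rm per}.$$

*For $d=2$, we have $c(F)=(\operatorname{av}\omega^2)^{1/2}$, understood as $\infty$ if $\omega\notin L^2_{\rm loc}$.*

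THEOREM 3.3. *Let $H$ be a real Hilbert space.*

(a) *If $\dim H\le2$, every full relaxed monotone operator on $H$ has the form $\partial g+A$. Here $g$ is finite and convex, and $A$ is single-valued, continuous, and relaxed Lipschitz.*

(b) *If $\dim H\ge3$, there is a full monotone operator that in no neighborhood of $0$ has the form $\partial g+A$ with $g$ convex and $A$ single-valued and continuous.*

COROLLARY 3.1. *A distribution on $\mathbb R^2$ is the curl of a full monotone operator iff it belongs to $L^2_{\rm loc}$. In that case it is the curl of a continuous monotone map.*

COROLLARY 3.2. *In every finite dimension, condition* (i) *holds if $\operatorname{rot}F$ is locally bounded. It holds with a continuous operator if $\operatorname{rot}F$ is continuous, or if it lies in the Sobolev space $W^{s,2}_{\rm loc}$ for some $s>(d-2)/2$.*

COROLLARY 3.3. *Let $S$ be full relaxed Lipschitz and $T$ full relaxed monotone on $\mathbb R^d$, and let $f=I$. Suppose that $d=2$, or that $\operatorname{rot}(T-S)$ is continuous or lies in $W^{s,2}_{\rm loc}$ with $s>(d-2)/2$. Then there are a continuous map $A$ and a finite convex function $g$, independent of $K$, such that $x\in K$ solves the GVI (1) for some $w,z$ iff*

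$$\langle x+A(x),v-x\rangle+g(v)-g(x)\ge0\qquad\text{for all }v\in K.\tag{9}$$

*Proof of Theorem 3.1.* Assume (i), and put $N=F+\nabla\varphi$. For $\eta<1$, the maps $N_\eta$ are smooth and monotone, and are bounded on $Q_r$ by a common constant $b$. For every test function $g$, Lemma 3.1(a) and (3) give

$$\int_{Q_r}q(\Omega_\eta,D^2g)\le\int_{Q_r}\det D(\nabla g+N_\eta)\le C_d(1+b)^d.$$

The choice $g=(1+|x|^2)^{1/2}$ shows that $\Omega\in L^2_{\rm loc}$. Letting $\eta\to0$ for each $g$ then proves (ii).

Assume (ii), and fix a positive integer $j$. By (5), Lemma 3.6 with $r=j$ applies to all $F_\eta$, $\eta<1$, with the same $\mu$. A weak* limit of the resulting fields is a bounded field $A_j$ with

$$EA_j\ge-c_jI,\qquad\operatorname{rot}A_j=\Omega\ \text{ on }Q_j\tag{10}$$

for some constant $c_j$.

Under the additional hypothesis, $A_j$ can be made continuous. Choose $\eta_k\to0$ so that

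$$\sum_k[\Omega_{\eta_{k+1}}-\Omega_{\eta_k}]_{4j}<\infty.$$

Apply Lemma 3.6 to $F_{\eta_1}$ and to each difference $F_{\eta_{k+1}}-F_{\eta_k}$, using summable values of $\mu$. The resulting series of fields converges uniformly, and its sum satisfies (10).

It remains to join the fields $A_j$. Write $A_j=F+\nabla\varphi_j$ on $Q_j$. Take a locally finite smooth partition of unity $(\chi_j)$ with $\operatorname{supp}\chi_j\subset Q_j$, and put

$$N_0=F+\nabla\sum_j\chi_j\varphi_j=\sum_j\chi_jA_j+\sum_j\varphi_j\nabla\chi_j.$$

On $Q_m$ the last sum equals $\sum_j(\varphi_j-\varphi_m)\nabla\chi_j$. This is locally Lipschitz, because $\nabla(\varphi_j-\varphi_m)=A_j-A_m$ is bounded on $Q_j\cap Q_m$. Also, $E(\chi_jA_j)-\chi_jEA_j$ is bounded. Hence $EN_0$ is bounded below on every ball, and $N_0$ is continuous if all the $A_j$ are.

For a smooth convex function $\beta$ we have $D^2[\beta(|x|^2)]\ge2\beta'(|x|^2)I$. Choose $\beta'$ large enough on each bounded interval. Then $N=N_0+\nabla[\beta(|x|^2)]$ satisfies $EN\ge0$. This proves (i) and the last assertion. ∎

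*Proof of Theorem 3.2.* Put $\Omega=\operatorname{rot}F$. Suppose that $E(F+\nabla\varphi)\ge-cI$, and let $N=cx+(F+\nabla\varphi)_\eta$. For smooth periodic $\psi$ with $X=I+D^2\psi\ge0$, formula (2) gives

$$\operatorname{av}\det(X+sDN)=(1+sc)^d\qquad\text{for all }s.$$

Comparing coefficients of $s^2$ and using Lemma 3.1(b), we obtain

$$\operatorname{av}q(\Omega_\eta,X)\le\operatorname{av}q(DN,X)=\binom d2c^2.$$

Taking $X=I$ shows that $\Omega\in L^2_{\rm loc}$. Letting $\eta\to0$ proves the lower bound.

Conversely, let $c>ed[\Omega]_{\rm per}$, or just $c>[\Omega]_{\rm per}$ if $d=2$. By (5) and Lemmas 3.4 and 3.5, each $F_\eta$ can be changed by the gradient of a periodic function so that it becomes relaxed monotone with constant $c$. The changed fields have the same average as $F$, so Lemma 3.2 bounds them uniformly.

Let $A$ be a weak* limit as $\eta\to0$. Then $EA\ge-cI$, and $A-F$ has zero rotation and zero average. By Fourier series, $A-F$ is the gradient of a periodic distribution. Thus $c(F)\le c$. ∎

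*Proof of the corollaries.* For $d=2$ we have $[\Omega]_r=\|\omega\|_{L^2(Q_r)}$, and mollifications converge in this norm. Every $u\in L^2_{\rm loc}(\mathbb R^2)$ is the curl of $(0,\int_0^{x_1}u(s,x_2)\,ds)$. Corollary 3.1 therefore follows from Theorem 3.1.

For Corollary 3.2, let $\sigma(X)$ be the elementary symmetric function of degree $d-2$ of the eigenvalues of $X$. By (4), $q(\Omega,X)\le\|\Omega\|^2\sigma(X)$. For a test function $g$, put $d\nu=\sigma(D^2g)\,dx$. Applying (3) to $\nabla g+(x-a)/\rho$ on the ball $B(a,\rho)$ gives

$$\nu(B(a,\rho))\le C\rho^2,\tag{11}$$

where $C$ depends only on $d$. Hence $[\Omega]_r\le C(r,d)\|\Omega\|_{L^\infty(Q_r)}$. This settles the bounded and the continuous cases.

If $u\in L^2$ has frequencies in the ball of radius $2^k$, then $u=u*\kappa_k$, where $\kappa_k=2^{kd}\kappa(2^k\cdot)$ for a fixed even Schwartz function $\kappa$. The Cauchy–Schwarz inequality and (11) yield

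$$\int|u|^2d\nu\le\|\kappa\|_1\,\big\|\nu*|\kappa_k|\big\|_\infty\|u\|_2^2\le C'2^{k(d-2)}\|u\|_2^2.$$

Summing over dyadic frequencies, we get $[\Omega]_r\le C''\|\chi\Omega\|_{W^{s,2}}$ for $s>(d-2)/2$, where $\chi$ is a smooth cutoff equal to $1$ on $Q_r$. Since $\Omega_\eta\to\Omega$ in $W^{s,2}_{\rm loc}$, the last assertion of Theorem 3.1 applies.

For Corollary 3.3, choose $c\ge0$ so that $M=T-S+cI$ is full monotone. By the preceding corollaries, there is a continuous monotone map $N$ with $\operatorname{rot}N=-\operatorname{rot}M$. The full monotone operator $M+N$ has zero rotation, so it equals $\partial g$ for a finite convex $g$. Thus

$$T-S=\partial g+A,\qquad A=-cI-N.\tag{12}$$

The equivalence of (1) and (9) now follows from the subdifferential sum rule for $g$ and the indicator function of $K$. ∎

*Proof of Theorem 3.3.* In dimension at most one, full monotone operators are subdifferentials, so (a) holds with $A=-cI$. In dimension two, (a) is (12) with $S=0$.

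For (b), first let $H=\mathbb R^2\times\mathbb R$, with coordinates $(y,t)$. Choose a smooth planar field $U$, compactly supported in the open unit disc, with $\|DU\|\le1/6$ and with circulation $\kappa\ne0$ around $|y|=1/2$. Put

$$G(y,t)=(|y|^2+t^4)^{1/2},\qquad T_0(y,t)=\nabla G(y,t)+\big(U(y/t^2),0\big),$$

where the last term is zero for $t=0$. The function $G$ is convex. The map $T_0$ is smooth off the origin and bounded on bounded sets.

We claim that $ET_0\ge0$ off the origin. Only points with $|y|<t^2$ need checking. At such a point, fix a direction $h=(a,b)$, and put $p=y/t^2$ and $a'=a-2tbp$. Write $G$ as the length of $(y,t^2)=t^2(p,1)$, and let $\pi$ be the orthogonal projection onto $(p,1)^\perp$. Then

$$\langle D^2G\,h,h\rangle=\frac{|\pi(a,2tb)|^2+2t^2b^2}{G}.$$

Since $|p|<1$, we have $G\le\sqrt2\,t^2$ and $|\pi(a,2tb)|^2=|\pi(a',0)|^2\ge|a'|^2/2$. Therefore

$$\langle D^2G\,h,h\rangle\ge\frac{|a'|^2}{3t^2}+b^2.$$

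The term containing $U$ contributes

$$\frac{\langle DU(p)a',a\rangle}{t^2}\ge-\frac{|a'|\,(|a'|+2|tb|)}{6t^2}\ge-\frac{|a'|^2}{3t^2}-\frac{b^2}6.$$

This proves the claim.

Integration along segments that miss the origin, followed by a continuity argument for the other segments, shows that $T_0$ is monotone. Thus it defines a full monotone operator $T$, which equals $T_0$ off the origin. In a larger Hilbert space, take the product of $T$ with the zero operator on the orthogonal complement of $\mathbb R^3$.

Suppose that $T=\partial g+A$ near $0$, with $A$ continuous. For small $t>0$, let $\Gamma_t$ be the circle $|y|=t^2/2$ at height $t$. On $\Gamma_t$, the map $T_0-A$ is a continuous selection of $\partial g$. Cyclic monotonicity, applied to inscribed polygons in both orientations, shows that its circulation is zero. Hence

$$|\kappa|t^2=\Big|\oint_{\Gamma_t}\langle T_0,dx\rangle\Big|=\Big|\oint_{\Gamma_t}\langle A-A(0),dx\rangle\Big|=o(t^2)$$

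as $t\to0$. This contradicts $\kappa\ne0$. ∎
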